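# LOWER BOUNDS FOR STANDARDIZED SENSITIVITY: THE NORMAL IS THE MOST ROBUST STEEP EXPONENTIAL FAMILY ON THE LINE

Claude

*Autonomous unpublished manuscript*

We ask how robust an estimator can be over the whole parameter space of an exponential family when its contamination sensitivity is standardized by the Fisher information. In a steep one-parameter family, every estimating functional has worst-case standardized sensitivity at least $\sqrt{\pi/2}$. This value is attainable exactly when the natural statistic is normal, and it can be approached only if every member of the family is close to normal. At a single parameter value the optimum can be as small as 1. On an interval of Fisher length $L$, in any one-parameter exponential family, the bound becomes $\sqrt{\pi/2}-C/L^2$, and the order of this correction is exact. For steep families with several parameters, $\sqrt{\pi/2}$ remains a lower bound, strict outside the normal case, and bounded standardized sensitivity is possible if and only if the skewness of the family is bounded. The main step is a Riccati inequality for a ratio of two L-functionals under exponential tilting.

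*AMS subject classifications.* Primary 62F35; secondary 62E10, 62F10.

*Key words and phrases.* Characterization of the normal law, contamination model, exponential family, L-functional, median, self-concordance, sensitivity.

## 1. Introduction.

He and Simpson (1993) found that two familiar models do not allow uniformly robust estimation. To describe their result, let $\{F_\theta\}$ be a parametric family with Fisher information $J(\theta)$, and put $\|v\|_\theta:=\{v^\top J(\theta)v\}^{1/2}$. A functional $T$ assigns a parameter estimate to each distribution. Its information-standardized contamination sensitivity is

$$
\gamma_T(\theta):=\limsup_{\varepsilon\downarrow0}\ \frac1\varepsilon\,\sup_G\big\|T((1-\varepsilon)F_\theta+\varepsilon G)-\theta\big\|_\theta , \tag{1.1}
$$

where $G$ ranges over all distributions. Smooth reparametrization leaves (1.1) unchanged, so it can be compared across parameter values and across models. For the Poisson and binomial families, He and Simpson proved that $\sup_\theta\gamma_T(\theta)=\infty$ for every Fisher-consistent $T$. By contrast, the median in the normal location family has $\gamma_T\equiv\sqrt{\pi/2}$, which is optimal in that family among equivariant functionals [Huber (1964)].

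The classical theory fixes the model and the parameter value and optimizes the estimator; see Hampel (1974), Hampel, Ronchetti, Rousseeuw and Stahel (1986) and Rieder (1994). With one parameter, the bound it provides for all models at once is the Cauchy–Schwarz bound of 1. The Bernoulli family attains this bound at success probability $1/2$, and many other exponential families improve on the normal value over part of their range.

Here we let the family vary. Which exponential families escape the blow-up found for the Poisson and the binomial? Among those that do, can any match the normal at every parameter value?

The second question is the harder one. We show that a steep one-parameter exponential family that is not normal always has a parameter value at which the best attainable sensitivity exceeds $\sqrt{\pi/2}$. In probabilistic terms, if

$$
\min_x E_\theta|X-x|\ \ge\ \sqrt{2/\pi}\,\{\operatorname{var}_\theta X\}^{1/2} \tag{1.2}
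$$

for all $\theta$, then $X$ is normal. No symmetry, smoothness or unimodality is assumed. We also determine, up to a constant factor, how far a family can get below the normal value on a parameter interval of given length. The answer to the first question, for steep families of any dimension, is that the skewness must be bounded.

The closest characterizations known to us are due to Letac, Mattner and Piccioni (2018) and Piccioni, Kołodziejek and Letac (2020). They showed that a family on the line is normal if $\theta$ is a median, or a fixed quantile, of $F_\theta$ for every real $\theta$. Those hypotheses are exact equations, whereas (1.2) is an inequality that many individual distributions satisfy strictly. Bounded skewness of an exponential family is self-concordance of its cumulant function, in the sense of Nesterov and Nemirovskii (1994), up to a constant multiple. This condition and its variants have been used by Bubeck and Eldan (2019), Ostrovskii and Bach (2021) and Liu, Ayoub, Sentenac, Tan and Szepesvári (2024). We are not aware of an earlier sharp bound on standardized sensitivity over the class of exponential families.

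Section 2 states the bounds, and Section 3 gives examples. Section 4 develops the differential inequalities on which the bounds rest. Section 5 lists some open points, and all proofs are collected in Section 6.

## 2. Lower bounds for standardized sensitivity.

Let $X$ be a $p$-dimensional statistic on a $\sigma$-finite measure space $(\mathcal X,\nu)$, not confined almost everywhere to a hyperplane. Let $F_\theta$ have density

$$
f_\theta=\exp\{\theta^\top X-\kappa(\theta)\},\qquad \theta\in\Theta ,
$$

where $\Theta$ is the interior of $\{\kappa<\infty\}$ and is assumed nonempty. The mean of $X$ is $\mu(\theta)=\nabla\kappa(\theta)$ and its covariance is $J(\theta)$.

The family is *steep* if $v^\top\mu(\theta+tv)\to\infty$ whenever $t$ increases to a finite value at which the ray $\theta+tv$ leaves $\Theta$. This is automatic when $\{\kappa<\infty\}$ is open [Barndorff-Nielsen (1978)]. We call the family *normal* if $X$ is normally distributed under one, and hence every, $F_\theta$. Thus "normal" means normal location with known covariance.

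Functionals are arbitrary maps from distributions on $\mathcal X$ to $\mathbb R^p$. Finiteness of $\gamma_T(\theta)$ already forces $T(F_\theta)=\theta$. The letters $C$ and $c$ denote positive absolute constants.

### 2.1. A pointwise bound.

For $p=1$ write

$$
\sigma^2(\theta):=J(\theta),\qquad a(\theta):=\min_xE_\theta|X-x|,\qquad \gamma_0(\theta):=\sigma(\theta)/a(\theta).
$$

The minimum is attained at any median. The function $\gamma_0$ is continuous and at least 1.

**PROPOSITION 2.1.** *Let $p=1$. For every functional $T$, the set $\{\theta:\gamma_T(\theta)<\gamma_0(\theta)\}$ is countable. There is a functional with $\gamma_T(\theta)\le\gamma_0(\theta)$ for all $\theta$. Consequently, for each nondegenerate interval $I\subset\Theta$,*

$$
\min_T\ \sup_{\theta\in I}\gamma_T(\theta)=\sup_{\theta\in I}\gamma_0(\theta). \tag{2.1}
$$

This proposition is a reduction by standard methods. The value $\gamma_0$ is the classical minimum for asymptotically linear estimators [Rieder (1994)]. It appears for M-estimates in power series families in Remark 4.1 of He and Simpson (1993). The extension to all functionals is Huber's two-point argument with unequal amounts of contamination.

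### 2.2. A global bound.

The main result identifies the families that minimize (2.1) when $I=\Theta$. The Wasserstein distance $W_1$ between two laws on the line is the $L_1$ distance between their quantile functions.

**THEOREM 2.1.** *In a steep one-parameter exponential family, every functional satisfies*

$$
\sup_{\theta\in\Theta}\gamma_T(\theta)\ \ge\ \sqrt{\pi/2}. \tag{2.2}
$$

*Some functional attains equality if and only if the family is normal. Moreover, if some functional has $\sup_\theta\gamma_T^2(\theta)\le\pi/2+\delta$ with $\delta\ge0$, then for every $\theta$ the law of $X$ under $F_\theta$ is within $W_1$ distance $C\delta^{1/6}\sigma(\theta)$ of a normal law.*

**REMARK 2.1** (Efficiency of the median). Suppose $X$ has a continuous positive density $p_\theta$ on an interval that supports it, and let $m(\theta)$ be its median. Differentiating the equation that defines $m$ gives $m'(\theta)=a(\theta)/\{2p_\theta(m(\theta))\}$. The estimate obtained by equating $m(\theta)$ to the sample median therefore has asymptotic efficiency $\gamma_0^{-2}(\theta)$. In any steep nonnormal family of this kind, the efficiency of the median must fall strictly below $2/\pi$ somewhere. In the worst case over $\theta$, then, the normal is the most favorable of these families for the median.

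### 2.3. Restricted parameter sets.

One might hope to avoid (2.2) by confining $\theta$ to an interval $I$. The possible gain is governed by the Fisher length $L:=\int_I\sigma(\theta)\,d\theta$.

**THEOREM 2.2.** *In any one-parameter exponential family, steep or not, and for any interval $I\subset\Theta$ of Fisher length $L\in(0,\infty]$, every functional satisfies*

$$
\sup_{\theta\in I}\gamma_T(\theta)\ \ge\ \sqrt{\pi/2}-C/L^2 . \tag{2.3}
$$

*The order is exact: there is a sequence of steep families, intervals and functionals with $L\to\infty$ and $\sup_I\gamma_T\le\sqrt{\pi/2}-c/L^2$.*

**COROLLARY 2.1.** *In a steep one-parameter family, every functional has $\limsup\gamma_T(\theta)\ge\sqrt{\pi/2}$ at each of the two ends of $\Theta$.*

### 2.4. Several parameters and bounded sensitivity.

Define the maximal skewness of the family by

$$
\bar\rho:=\sup_{\theta\in\Theta}\ \sup_{v\ne0}\ \frac{\big|E_\theta\{v^\top(X-\mu(\theta))\}^3\big|}{\|v\|_\theta^3}.
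$$

**THEOREM 2.3.** *Consider a steep exponential family of any dimension $p$.*

(i) *Every functional satisfies (2.2), with strict inequality if the family is not normal.*

(ii) *A functional with $\sup_\theta\gamma_T(\theta)<\infty$ exists if and only if $\bar\rho<\infty$. In that case the minimum variation distance functional is one.*

**REMARK 2.2** (Variance functions). If $p=1$, the skewness equals $2\,d\sigma/d\mu$. A steep family thus admits bounded standardized sensitivity exactly when its standard deviation is a Lipschitz function of its mean.

## 3. Some examples.

### 3.1. Continuous families.

In the gamma family with known shape $k$, scale invariance makes $\gamma_0$ constant. It equals $k^{1/2}\Gamma(k)e^m/(2m^k)$, where $m$ is the median at unit scale. Table 1 gives some values. They converge to $\sqrt{\pi/2}$ by the central limit theorem, so the normal is not an isolated minimizer.

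**TABLE 1.** *Least standardized sensitivity and efficiency of the median in gamma families*

| Shape $k$ | 1/2 | 1 | 2 | 5 | $\infty$ (normal) |
|---|---|---|---|---|---|
| $\gamma_0$ | 1.650 | 1.443 | 1.345 | 1.289 | 1.253 |
| $\gamma_0^{-2}$ | 0.368 | 0.480 | 0.553 | 0.602 | 0.637 |

A log-concave density on the line has absolute skewness at most 2 [Bubeck and Eldan (2019)]. Hence steep families with log-concave densities admit bounded sensitivity. The inverse Gaussian family with known shape is steep and has $\sigma\propto\mu^{3/2}$, so there every functional has unbounded standardized sensitivity.

### 3.2. Discrete families.

Suppose $X$ has an atom of mass $\omega$ at $x_0$, and put $M:=E_\theta(X-x_0)^2$. The Cauchy–Schwarz inequality gives $a^2\le(1-\omega)M$ and $\sigma^2\ge\omega M$. Hence $\gamma_0^2\ge\omega/(1-\omega)$. If $x_0$ is an endpoint of the support, then $\omega\to1$ at one end of $\Theta$. This recovers the unboundedness found by He and Simpson for the Poisson and binomial families.

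Discreteness itself is not the obstacle. For the family generated by the weights $e^{-x^2/2}$ on the lattice $h\mathbb Z$, the function $\gamma_0$ is continuous and periodic, and so it is bounded. It tends uniformly to $\sqrt{\pi/2}$ as $h\to0$. By Theorem 2.1 its maximum exceeds $\sqrt{\pi/2}$ for every $h>0$.

### 3.3. The role of the assumptions.

Theorem 2.1 fails outside exponential families: in the double exponential location model the median has $\gamma_T\equiv1$.

It also fails without steepness. Let $\nu$ consist of unit masses at $\pm1$ together with the density $h\,e^{-h|x|}/(1+x^4)$. Then $\Theta=(-h,h)$, and $\sup_\Theta\gamma_0\to1$ as $h\to0$. The Fisher length of $\Theta$ is small here, in agreement with Theorem 2.2.

## 4. Quantiles under exponential tilting.

In this section $p=1$, and dependence on $\theta$ is usually suppressed. Let $Q$ be the quantile function of $X$, and set

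$$
K(u):=\int_0^u\{\mu-Q(w)\}\,dw,\qquad 0\le u\le1 .
$$

This function is concave and nonnegative, and it vanishes at 0 and 1. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Write $\phi_0:=\phi(0)$, $\langle f\rangle:=\int_{-\infty}^\infty f\phi\,dz$ and $\langle f\rangle_+:=\int_0^\infty f\phi\,dz$. We compare $X$ with the normal through

$$
q(z):=Q(\Phi(z)),\qquad V(z):=K(\Phi(z))/\phi(z).
$$

The function $V$ is locally Lipschitz, and

$$
q-\mu=zV-V'\ \text{ a.e.},\qquad a=2K(1/2),\qquad V_0:=V(0)=\sqrt{\pi/2}\;a. \tag{4.1}
$$

In particular, $X$ is normal if $V$ is constant. Condition (1.2) says that

$$
D:=\tfrac\pi2a^2-\sigma^2=V_0^2-\sigma^2
$$

is nonnegative.

### 4.1. The derivative of an L-functional.

**LEMMA 4.1.** *The quantiles are nondecreasing in $\theta$, and $\langle V^2+V'^2\rangle=\sigma^2$. Let $b$ be bounded and Lipschitz on $\mathbb R$, and put $\beta:=b\circ\Phi^{-1}$. Then $\langle bq\rangle$ is locally absolutely continuous in $\theta$, and for almost every $\theta$,*

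$$
\partial_\theta\langle bq\rangle=\int_0^1(\beta K)'K'\,du=\big\langle b(V^2+V'^2)+b'VV'\big\rangle . \tag{4.2}
$$

**REMARK 4.1** (Related identities). For smooth densities, (4.2) is a weak form of $\partial_\theta Q=-KK''$. This is an inviscid equation of the generalized Proudman–Johnson type considered by Okamoto and Zhu (2000). The normal corresponds to the stationary solution $K=\phi\circ\Phi^{-1}$, whose property $KK''=-1$ is familiar from Bobkov (1997). The second equality in (4.2) is the isometry for the Gaussian divergence [Nualart (2006)]. We prove what we need directly.

It is convenient to measure distance along the family by $d\tau:=a(\theta)\,d\theta$. A dot denotes $d/d\tau$.

**LEMMA 4.2.** *The function $a$ is locally Lipschitz, with $|\partial_\theta a|\le\sigma^2$ almost everywhere. If the family is steep and $\gamma_0$ is bounded near an end of $\Theta$, then $\tau$ is unbounded at that end.*

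### 4.2. Three differential inequalities.

For $t\ge0$ let $h_k(t):=\int_0^\infty y^ke^{-ty-y^2/2}\,dy$, so that $h_0$ is Mills' ratio. Define the weights

$$
g(z):=2h_1(|z|),\qquad r(z):=\operatorname{sign}(z)\{2h_1(|z|)-4\phi_0h_2(|z|)\}.
$$

We use one measure of asymmetry and two measures of scale:

$$
Y:=\langle gq\rangle-\mu,\qquad R:=\langle rq\rangle,\qquad S:=\frac83\int_{1/2}^1K(u)\,du .
$$

**PROPOSITION 4.1.** *There is an absolute constant $r_0>0$ such that*

$$
|Y|\le a,\qquad a/3\le S\le a,\qquad 0<R\le2a,\qquad R\ge r_0a\ \text{ if }\ \sigma\le2a. \tag{4.3}
$$

*The functions $Y$, $R$ and $S$ are locally absolutely continuous in $\theta$, and almost everywhere*

$$
\partial_\theta Y=D+\langle gV'^2\rangle, \tag{4.4}
$$

$$
\partial_\theta(Y-R)\ge D+aY, \tag{4.5}
$$

$$
\partial_\theta S\le aS-D-a^2/80. \tag{4.6}
$$

Identity (4.4) is the source of the sharp constant. It shows that $Y$ is nondecreasing under (1.2). This does not settle the matter, because the scale of the family may grow exponentially in $\tau$, as it does for the gamma. Inequalities (4.5) and (4.6) control that growth.

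### 4.3. A Riccati inequality.

Put $\lambda:=Y/R$, $\delta_0:=\min(r_0/2,1/80)$ and $\ell_0:=6/r_0$.

**PROPOSITION 4.2.** *Suppose $D\ge\eta a^2$ on an interval $I$, where $\eta\ge-\delta_0$. Let $I_0$ be the set of points of $I$ whose $\tau$-distance from both ends of $I$ exceeds $\ell_0$. Then $|\lambda|<1$ on $I_0$, and almost everywhere on $I_0$,*

$$
\dot\lambda\ \ge\ \lambda^2+\eta\,\frac aR,\qquad \frac12\le\frac aR\le\frac1{r_0}. \tag{4.7}
$$

When $\eta>0$, this inequality can hold only on an interval of length $O(\eta^{-1/2})$. The same comparison underlies the diameter theorem of Myers (1941).

## 5. Further remarks.

The bounds leave several questions open. We have not determined the best constant in (2.3), and we do not claim that the exponent $1/6$ in Theorem 2.1 is optimal. Corollary 2.2 of He and Simpson (1993) involves the absolute deviation about the mean, which is at least $a(\theta)$. Our proof does not show that (1.2) still forces normality when the mean replaces the median. Finally, their Theorem 2.2 gives a larger, dimension-dependent bound for locally linear functionals. It would be interesting to know whether the normal is also the most robust steep family for that class when $p>1$.

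## 6. Proofs.

**PROOF OF LEMMA 4.1.** Let $e(u):=\int_0^u(Q-\mu)^2\,dw$, which tends to 0 as $u\downarrow0$. For small $u$ we have $K(u)^2\le u\,e(u)$ and $u\{Q(u)-\mu\}^2\le e(u)$. Also $|z|\Phi(z)\le\phi(z)$ for $z<0$. These bounds and their analogues in the upper tail give

$$
V\phi\,(q-\mu)\to0,\qquad zV^2\phi\to0\qquad\text{as }|z|\to\infty. \tag{6.1}
$$

Put $U:=bV$. Direct differentiation shows that

$$
(zU-U')(zV-V')\phi=(UV+U'V')\phi-(zUV\phi)'.
$$

Integrate by parts, use (4.1), and discard the boundary terms by (6.1). The result is

$$
\int_{(0,1)}\beta K\,dQ=\int_0^1(\beta K)'K'\,du=\langle(zU-U')(zV-V')\rangle=\langle UV+U'V'\rangle . \tag{6.2}
$$

For $b=1$ the integrands are nonnegative, and we get $\int K\,dQ=\sigma^2=\langle V^2+V'^2\rangle$. This in turn makes all the integrals in (6.2) absolutely convergent for general $b$.

Now let $F_\theta(x)$ be the distribution function of $X$. Then

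$$
\partial_\theta F_\theta(x)=E_\theta(X-\mu)1\{X\le x\}=-K_\theta(F_\theta(x))\le0,
$$

so the quantiles are nondecreasing. Put $B(u):=\int_0^u\beta$. Since $Q(u)>x$ exactly when $F(x)<u$, Fubini's theorem gives

$$
\begin{aligned}
\langle bq_{\theta_1}\rangle-\langle bq_{\theta_0}\rangle
&=\int\{B(F_{\theta_0}(x))-B(F_{\theta_1}(x))\}\,dx\\
&=\int_{\theta_0}^{\theta_1}\!\!\int(\beta K_\theta)(F_\theta(x))\,dx\,d\theta .
\end{aligned}
$$

Points with $F_\theta(x)\in\{0,1\}$ contribute nothing. On $(0,1)$, the image of Lebesgue measure under $F_\theta$ is $dQ$. The inner integral is therefore (6.2), which proves (4.2). □

**PROOF OF LEMMA 4.2.** Both $\mu-a=2\int_0^{1/2}Q$ and $\mu+a=2\int_{1/2}^1Q$ are nondecreasing in $\theta$. Hence $|\partial_\theta a|\le\partial_\theta\mu=\sigma^2$.

If $\gamma_0\le M$ near an end, then $1/a$ is $M^2$-Lipschitz there. At an infinite end, $1/a$ grows at most linearly, so $\int a\,d\theta$ diverges. At a finite end $\theta^*$, steepness makes $\sigma$ unbounded, and hence $a$ is unbounded. The Lipschitz function $1/a$ must then tend to 0. Thus $a(\theta)\ge M^{-2}|\theta^*-\theta|^{-1}$ near $\theta^*$, and the integral again diverges. □

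**PROOF OF PROPOSITION 4.1.** *The weights.* We have $h_k'=-h_{k+1}$. Integration by parts gives $h_{k+2}+th_{k+1}=(k+1)h_k$, and so

$$
(h_{k+1}\phi)'=-(k+1)h_k\phi . \tag{6.3}
$$

Also $h_1(0)=1$ and $h_2(0)=1/(2\phi_0)$. It follows that $0<g\le2$ and $\langle g\rangle=2\phi_0h_2(0)=1$.

By the Cauchy–Schwarz inequality, $h_2^2<h_1h_3$. Thus $h_2/h_1$ is strictly decreasing, and $2\phi_0h_2<h_1$ on $(0,\infty)$. Consequently $r$ is odd and continuous, with $0<r<g$ on $(0,\infty)$. Both $g$ and $r$ are bounded and Lipschitz.

*The bounds (4.3).* Let $m:=q(0)$, a median. Then $Y=\langle(g-1)(q-m)\rangle$ and $R=\langle|r|\,|q-m|\rangle$. These give $|Y|\le a$ and $0<R\le2a$.

Choose $r_0>0$ so that $A:=\{|r|<2r_0\}$ has normal probability at most $1/20$. If $\sigma\le2a$, then $\langle(q-m)^2\rangle\le\sigma^2+a^2\le5a^2$. Hence $\langle1_A|q-m|\rangle\le a/2$, and $R\ge r_0a$.

Finally, concavity gives $(1-u)a\le K(u)\le ua$ on $[1/2,1]$. Integrating yields the bounds on $S$.

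*Identity (4.4).* For $t\ge0$ put $V_\pm(t):=V(\pm t)$. Let $W$ be either of these functions. By (6.1) and (6.3),

$$
\begin{aligned}
A_k(W)&:=\langle h_k(W^2+W'^2)+h_k'WW'\rangle_+\\
&=\langle h_kW'^2\rangle_+-\tfrac{k-1}2\langle h_kW^2\rangle_++\tfrac12\phi_0h_{k+1}(0)V_0^2 .
\end{aligned}
$$

In particular, $A_1(W)=\langle h_1W'^2\rangle_++V_0^2/4$. Lemma 4.1 now gives

$$
\partial_\theta\langle gq\rangle=2A_1(V_+)+2A_1(V_-)=V_0^2+\langle gV'^2\rangle .
$$

Subtracting $\partial_\theta\mu=\sigma^2$ proves (4.4).

*Inequality (4.5).* We need a Hardy inequality. If $h$ is positive and nonincreasing on $[0,\infty)$, then

$$
\langle h(W-V_0)^2\rangle_+\le\langle hW'^2\rangle_+ . \tag{6.4}
$$

To see this, use $\{W(t)-V_0\}^2\le t\int_0^tW'^2$, exchange the integrals, and note that $\int_s^\infty t\,h(t)\phi(t)\,dt\le h(s)\phi(s)$.

The weight $g-r$ equals $4\phi_0h_2(z)$ for $z>0$ and $4h_1(|z|)-4\phi_0h_2(|z|)$ for $z<0$. Therefore

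$$
\begin{aligned}
\partial_\theta\langle(g-r)q\rangle
&=4\phi_0A_2(V_+)+4A_1(V_-)-4\phi_0A_2(V_-)\\
&=V_0^2+4\phi_0\langle h_2V_+'^2\rangle_++4\langle(h_1-\phi_0h_2)V_-'^2\rangle_+\\
&\qquad+2\phi_0\langle h_2(V_-^2-V_+^2)\rangle_+ .
\end{aligned} \tag{6.5}
$$

The third term on the right is nonnegative. For the fourth, (4.1) and an integration by parts give

$$
Y=\langle g'V\rangle=2\langle h_2(V_--V_+)\rangle_+ .
$$

We also have $V_-^2-V_+^2\ge2V_0(V_--V_+)-(V_+-V_0)^2$. By (6.4), the fourth term is at least

$$
2\phi_0V_0Y-2\phi_0\langle h_2V_+'^2\rangle_+ .
$$

The second term of (6.5) absorbs the negative contribution. Since $2\phi_0V_0=a$, we obtain $\partial_\theta\langle(g-r)q\rangle\ge V_0^2+aY$. Subtracting $\sigma^2$ proves (4.5).

*Inequality (4.6).* Take $\beta(u):=\frac43\min\{1,2(1-u)\}$ and $b:=\beta\circ\Phi$. Then $\int_0^1\beta=1$ and $\int_{1/2}^1\beta=1/3$. Put $k:=K(1/2)=a/2$. Integration by parts shows that

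$$
S=\mu-\langle bq\rangle,\qquad S=\tfrac43k+\int_{1/2}^1\beta K'\,du .
$$

The first form of (4.2) gives $\partial_\theta\langle bq\rangle=\int_0^1\beta K'^2\,du+\frac43k^2$. Moreover $\int_0^{1/2}K'^2\,du\ge2k^2$. Hence

$$
\begin{aligned}
\partial_\theta\langle bq\rangle+2kS
&\ge\left(\tfrac83+\tfrac43+\tfrac83\right)k^2+\int_{1/2}^1\beta\,(K'^2+2kK')\,du\\
&\ge\tfrac{20}3k^2-\tfrac13k^2=\tfrac{19}{12}a^2 .
\end{aligned}
$$

Thus $\partial_\theta S\le aS+\sigma^2-\frac{19}{12}a^2$. This implies (4.6), because $\frac{19}{12}-\frac\pi2>\frac1{80}$. □

**PROOF OF PROPOSITION 4.2.** The hypothesis implies $\sigma\le2a$ on $I$, so all the bounds in (4.3) apply. We shall use the reflection $(X,\theta)\mapsto(-X,-\theta)$. It preserves $a$, $D$ and $R$, and it changes the signs of $Y$, $\lambda$ and $\tau$.

*Excluding $|\lambda|\ge1$.* Put $Z:=Y-R$. By (4.3), (4.5) and (4.6), almost everywhere on $I$,

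$$
\dot Z\ge\eta a+Z+R\ge Z+r_0a/2,\qquad \dot S\le S .
$$

Suppose $\lambda\ge1$ at some point. Then $Z\ge0$ there, and $Z$ stays nonnegative afterwards because $e^{-\tau}Z$ is increasing. From that point on,

$$
\frac d{d\tau}\frac ZS\ \ge\ \frac{r_0a}{2S}\ \ge\ \frac{r_0}2 .
$$

But $Z/S\le Y/S\le3$. So $I$ extends at most $6/r_0=\ell_0$ beyond the point in question. By reflection, a point with $\lambda\le-1$ is within $\ell_0$ of the lower end of $I$. Hence $|\lambda|<1$ on $I_0$.

*The differential inequality.* Where $0\le\lambda\le1$, take a convex combination of (4.4) and (4.5):

$$
R\dot\lambda=\dot Y-\lambda\dot R=(1-\lambda)\dot Y+\lambda\dot Z\ \ge\ \eta a+\lambda Y=\eta a+\lambda^2R .
$$

Reflection leaves $\dot\lambda$ and $\lambda^2$ unchanged, so the same bound holds where $-1\le\lambda\le0$. □

**PROOF OF PROPOSITION 2.1.** We use the standard expansion

$$
\int|f_{\theta+t}-f_\theta-t(X-\mu(\theta))f_\theta|\,d\nu=o(|t|). \tag{6.6}
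$$

*Lower bound.* Let $b_T(\varepsilon;\theta):=\sup_G|T((1-\varepsilon)F_\theta+\varepsilon G)-\theta|$. For rational $s>0$ and integer $n\ge1$, define

$$
E_{s,n}:=\{\theta:\ s\,a(\theta)<1,\ \ b_T(\varepsilon;\theta)\le s\varepsilon\ \text{ for all }\varepsilon\le1/n\}.
$$

These sets cover $\{\gamma_T<\gamma_0\}$, so it suffices to show that each is countable.

Fix $\theta\in E_{s,n}$, a median $m$, and $\xi>0$ with $s\{a(\theta)+2\xi\}<1$. Put

$$
e_1:=E_\theta(X-m)_++\xi,\qquad e_2:=E_\theta(m-X)_++\xi .
$$

Then $e_1-e_2=\mu-m$. By (6.6), as $t\downarrow0$,

$$
\begin{aligned}
\int\max\{(1-te_1)f_\theta,\,(1-te_2)f_{\theta+t}\}\,d\nu
&=1+tE_\theta\max\{-e_1,\,X-\mu-e_2\}+o(t)\\
&=1-t\xi+o(t).
\end{aligned}
$$

For small $t$, some probability density therefore dominates this maximum. It is a $te_1$-contamination of $F_\theta$ and also a $te_2$-contamination of $F_{\theta+t}$. Hence

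$$
t\le b_T(te_1;\theta)+b_T(te_2;\theta+t).
$$

If $\theta+t$ were in $E_{s,n}$, this would give $t\le st(e_1+e_2)<t$. So every point of $E_{s,n}$ is isolated from the right, and the set is countable.

*Attainment.* Let $m_\eta$ be the lower median of $X$ under $F_\eta$, and put

$$
\psi_\eta:=\operatorname{sign}(X-m_\eta)+c_\eta1\{X=m_\eta\}.
$$

Here $c_\eta\in[-1,1]$ is chosen to make $E_\eta\psi_\eta=0$, with $c_\eta=0$ if $m_\eta$ is not an atom. Stochastic monotonicity shows that $m_\eta$ is nondecreasing, and that $c_\eta$ is nonincreasing while $m_\eta$ is constant. Thus $\psi_\eta$ is pointwise nonincreasing in $\eta$.

We have $E_\eta\psi_\eta(X-\mu(\eta))=a(\eta)$. Together with (6.6) and continuity in $\eta$, this gives

$$
E_\theta\psi_\eta=(\theta-\eta)a(\theta)+o(|\eta-\theta|).
$$

Set $T(F):=\sup\{\eta\in\Theta:\int\psi_\eta\,dF\ge0\}$ when this lies in $\Theta$, and define $T(F)$ arbitrarily otherwise. Since $|\psi_\eta|\le1$, we get $b_T(\varepsilon;\theta)\le\varepsilon/a(\theta)+o(\varepsilon)$. Equation (2.1) follows from the two parts and the continuity of $\gamma_0$. □

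**PROOF OF THEOREM 2.1.** In a normal family $\gamma_0\equiv\sqrt{\pi/2}$. By (2.1), it is enough to assume $\gamma_0^2\le\pi/2+\delta$ on $\Theta$, and then to prove normality for $\delta=0$ and the Wasserstein bound for $\delta>0$. We may take $\delta\le\delta_0$, since any law is within $W_1$ distance $2\sigma$ of the normal law with the same mean and variance.

By Lemma 4.2, $\tau$ ranges over the whole line. Proposition 4.2 with $\eta=-\delta$ then gives

$$
|\lambda|<1,\qquad \dot\lambda\ge\lambda^2-\delta/r_0
$$

on all of $\mathbb R$. If $\lambda>(\delta/r_0)^{1/2}$ at some point, then $\lambda$ increases thereafter at a rate bounded away from zero, which is impossible. The same argument run backward excludes $\lambda<-(\delta/r_0)^{1/2}$. Therefore

$$
|Y|\le C\delta^{1/2}a\qquad\text{on }\Theta. \tag{6.7}
$$

*Equality.* If $\delta=0$, then $Y\equiv0$ and $D\ge0$. By (4.4), $\langle gV'^2\rangle=0$ for almost every $\theta$. For such $\theta$ the function $V$ is constant, so $X$ is normal by (4.1).

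*Stability.* Let $\delta>0$ and fix $\theta_0$. Consider the interval of $\tau$-length $\ell:=\delta^{1/6}$ that starts at $\theta_0$. By Lemma 4.2, $|\dot a|\le2a$, so $a$ stays within a factor $e^2$ of $a_0:=a(\theta_0)$ on this interval.

Equation (4.4) gives $\langle gV'^2\rangle/a\le\dot Y+\delta a$. Integrating and using (6.7), we find a point $\theta_1$ in the interval at which

$$
\langle gV'^2\rangle\le Ca_0^2\,\delta^{1/2}/\ell=Ca_0^2\,\delta^{1/3}.
$$

Restricting the integral for $h_1(t)$ to $y\le1/(1+t)$ shows that $g(z)\ge c(1+|z|)^{-2}$. Hence $\langle(1+z^2)/g\rangle<\infty$. At $\theta_1$, formula (4.1), the Cauchy–Schwarz inequality and (6.4) give

$$
\langle|q-\mu-V_0z|\rangle\le\langle|z|\,|V-V_0|\rangle+\langle|V'|\rangle\le C\langle gV'^2\rangle^{1/2}\le Ca_0\delta^{1/6}.
$$

The left side is the $W_1$ distance to $N(\mu,V_0^2)$. Since the quantiles increase with $\theta$, the $W_1$ distance between the laws at $\theta_0$ and $\theta_1$ is

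$$
\mu(\theta_1)-\mu(\theta_0)=\int(\sigma^2/a)\,d\tau\le Ca_0\ell .
$$

The triangle inequality and $a_0\le\sigma(\theta_0)$ finish the proof. □

**PROOF OF THEOREM 2.2.** *Lower bound.* By (2.1) we may suppose that $\eta:=\pi/2-\sup_I\gamma_0^2$ is positive. Note that $\eta<1$. Proposition 4.2 gives $\dot\lambda\ge\lambda^2+\eta/2$ on $I_0$. So $\arctan\{\lambda(2/\eta)^{1/2}\}$ increases there at rate at least $(\eta/2)^{1/2}$.

The $\tau$-length of $I$ is therefore at most $2\ell_0+\pi(2/\eta)^{1/2}\le C\eta^{-1/2}$. Since $\sigma\le\sqrt{\pi/2}\,a$ on $I$, the same bound, with a larger constant, holds for $L$. Hence

$$
\sqrt{\pi/2}-\sup_I\gamma_0\le\eta\le C/L^2 .
$$

*Exactness of the order.* Let $\chi_\theta$ and $s^2(\theta)$ be the characteristic function and variance in the family generated by the uniform law on $(-1,1)$. The fourth cumulant is negative at $\theta=0$. By Taylor expansion and continuity in $\theta$, there are $\theta_0,t_0,c_1>0$ and $\omega<1$ such that, for $|\theta|\le\theta_0$,

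$$
|\chi_\theta(t)|\le e^{-s^2t^2/2-c_1t^4}\quad(0\le t\le t_0),\qquad |\chi_\theta(t)|\le\omega\quad(t\ge t_0).
$$

Take $I=[-\theta_0,\theta_0]$, and let $X$ be the sum of $n$ independent observations. Its family is steep, $\sigma^2=ns^2$, and $L$ is a constant multiple of $n^{1/2}$.

The formula $|y|=(2/\pi)\int_0^\infty(1-\cos ty)t^{-2}\,dt$ yields

$$
a\ge\frac2\pi\int_0^\infty\frac{1-|\chi_\theta(t)|^n}{t^2}\,dt,\qquad
\sqrt{2/\pi}\,\sigma=\frac2\pi\int_0^\infty\frac{1-e^{-ns^2t^2/2}}{t^2}\,dt .
$$

For large $n$, uniformly on $I$, it follows that

$$
a-\sqrt{2/\pi}\,\sigma\ \ge\ \frac2\pi\int_0^{n^{-1/2}}e^{-ns^2t^2/2}\,\frac{1-e^{-c_1nt^4}}{t^2}\,dt-\frac{2\omega^n}{\pi t_0}\ \ge\ c\,n^{-1/2}.
$$

Thus $\sup_I\gamma_0\le\sqrt{\pi/2}-c/n$. Proposition 2.1 supplies the functional. □

**PROOF OF COROLLARY 2.1.** Suppose the assertion fails at one end. By (2.1), $\sup_I\gamma_0<\sqrt{\pi/2}$ on some interval $I$ reaching that end. Lemma 4.2 and $\sigma\ge a$ show that $I$ has infinite Fisher length. This contradicts Theorem 2.2. □

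**PROOF OF THEOREM 2.3.** For $\theta\in\Theta$ and $v\ne0$, the laws $F_{\theta+tv}$ form a steep one-parameter family with statistic $v^\top X$. Let $\gamma_0(\theta,v)$ be its value of $\gamma_0$ at $t=0$, and put $\bar\gamma:=\sup_{\theta,v}\gamma_0(\theta,v)$.

*Reduction to lines.* Given $T$, estimate $t$ by

$$
\tilde T:=v^\top J(\theta)(T-\theta)/\|v\|_\theta^2 .
$$

By the Cauchy–Schwarz inequality, $\|v\|_\theta|\tilde T-t|\le\|T-\theta-tv\|_\theta$. Continuity of $J$ then gives $\gamma_{\tilde T}(t)\le\{1+o(1)\}\gamma_T(\theta+tv)$ as $t\to0$. Applying (2.1) to shrinking intervals, we obtain

$$
\sup_\Theta\gamma_T\ge\bar\gamma . \tag{6.8}
$$

If $\bar\gamma\le\sqrt{\pi/2}$, Theorem 2.1 shows that every $v^\top X$ is normal. The family is then normal and $\bar\gamma=\sqrt{\pi/2}$. This proves (i).

*An upper bound.* We follow Donoho and Liu (1988). Let $d_v$ denote variation distance, and let $T(F)$ minimize $d_v(F,F_\eta)$ over $\eta\in\Theta$ whenever a minimum exists. Suppose $\bar\gamma<\infty$. As $w\to0$,

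$$
d_v(F_\theta,F_{\theta+w})=\tfrac12E_\theta|w^\top(X-\mu)|+o(\|w\|_\theta)\ \ge\ \frac{\|w\|_\theta}{2\bar\gamma}+o(\|w\|_\theta).
$$

By the monotone likelihood ratio property, this distance is nondecreasing along rays from $\theta$. So for small $\varepsilon$, the set $\{\eta:d_v(F_\theta,F_\eta)\le2\varepsilon\}$ is compact and lies within $\|\cdot\|_\theta$-distance $4\bar\gamma\varepsilon+o(\varepsilon)$ of $\theta$.

If $F$ is an $\varepsilon$-contamination of $F_\theta$, every $\eta$ that fits $F$ at least as well as $\theta$ belongs to this set. The minimum therefore exists, and $\gamma_T(\theta)\le4\bar\gamma$. In view of (6.8), it remains to show that $\bar\gamma$ and $\bar\rho$ are finite together.

*Equivalence with bounded skewness.* Consider a steep one-parameter family. Suppose a positive function $s$ and a constant $M\ge1$ satisfy

$$
s\le\sigma\le Ms,\qquad 1/s\ \text{ is } M\text{-Lipschitz}. \tag{6.9}
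$$

As in Lemma 4.2, $1/s$ tends to 0 at any finite end of $\Theta$. Hence every $\eta$ with $|\eta-\theta|\le1/\{2M\sigma(\theta)\}$ belongs to $\Theta$ and has $\sigma(\eta)\le2M\sigma(\theta)$.

Put $U:=(X-\mu)/\sigma$. Taylor's formula for $\kappa$ gives $\log E_\theta e^{tU}\le2M^2t^2$ for $|t|\le1/(2M)$. Since $x^4\le24\cosh x$, we get $E_\theta U^4\le CM^4$. This bounds the skewness. It also bounds $\gamma_0$, because Hölder's inequality gives

$$
a/\sigma\ge\tfrac12E_\theta|U|\ge\tfrac12(E_\theta U^4)^{-1/2}.
$$

If $\bar\gamma<\infty$, then Lemma 4.2 shows that (6.9) holds on every line with $s=a$ and $M=\bar\gamma^2$. If $\bar\rho<\infty$, then (6.9) holds on every line with $s=\sigma$ and $M=\max(1,\bar\rho/2)$, since the derivative of $1/\sigma$ is minus half the skewness. This proves (ii). □
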